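# On the Optimal Order of Mini-Batches in Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost comparisons between Stochastic Gradient Langevin Dynamics (SGLD) and the Euler–Maruyama (EM) method usually assume independent mini-batches. We ask how cheap SGLD can be if the mini-batches follow an arbitrary schedule, chosen without looking at the data. For a dataset of size $m$ and mean-square accuracy $\varepsilon^2$, we prove that the minimal cost over all schedules, batch sizes and stepsizes is of order
$$\varepsilon^{-2}\log(\varepsilon^{-1})\Big(1+\log_+\frac1{m\varepsilon^2}+\frac1{m\varepsilon}\Big).$$
The upper bound uses an explicit sequence of indices that depends only on $m$. With this sequence and one data point per step, the final iterate has strong error $O(h)$, uniformly in $m$, for stepsizes $h\le c/(m\log m)$. The existing Wasserstein bounds for independent batches and for random reshuffling are of order $h\sqrt m$. We show that both of these schedules, as well as EM, can be more expensive than the optimum by polynomial factors. The lower bounds already hold for smooth one-dimensional Langevin equations.

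## 1. Introduction

SGLD [18] approximates an invariant measure by an Euler scheme in which a mini-batch replaces the full dataset. Each step becomes cheaper, but the subsampling noise forces a smaller stepsize. For independent mini-batches, there is strong evidence that the two effects cancel once the required accuracy is finer than the width of the target [11, 14].

Majka, Nagapetyan, Szpruch, Wu and Zhuang [10] recently studied this trade-off for the equation
$$dX_t=a(X_t)\,dt+\beta\,dW_t,\qquad a=\frac1m\sum_{i=1}^m b_i,\qquad \beta=m^{-1/2}.\tag{1.1}$$
They estimate an integral $\pi(f)$ under the invariant measure by averaging the final iterates of independent paths. For small batches, their cost estimates favour EM when $m<\varepsilon^{-1}$ and SGLD otherwise.

Two features of this setting suggest a further question. The estimator looks at each path only once, so the subsampling errors need to cancel only at the final time. Moreover, the noise is small, so these errors propagate almost linearly. *In which order should the data be visited, and what does SGLD cost in the best order?*

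We answer this question up to constant factors, for all $m$ and all small $\varepsilon$. The recursion, the estimator and the cost model are those of [10]. Only the joint law of the mini-batches is changed.

### Comparison to earlier work

In the normalisation (1.1), with batch size one and $mh\le1$, the strong error bound in [10] is of order $\sqrt h$. For gradient drifts, the Wasserstein bounds of Paulin and Whalley [12, Theorem 1] for independent batches, and of Shaw and Whalley [16, Theorem 3.9] for random reshuffling, are of order $h\sqrt m$. We obtain $h+h\sqrt m\,e^{-c/(mh)}$ under the synchronous coupling, without a gradient structure. The lower bounds of Pillai, Smith and Zaman [14] concern independent mini-batches, whereas ours allow arbitrary dependence.

Structured orders have been used before. Forward and backward sweeps appear in optimisation [15] and in kinetic Langevin sampling [13]. Orders that depend on the data are studied in [8, 15], and for one-dimensional optimisation they can give exponential convergence [15].

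Our construction builds on Güntürk's near-optimal solution of Konyagin's fair duel problem [6]. He uses noise shaping with the function $\exp(-\gamma z/(1-z))$ to produce power series with coefficients $\pm1$ that vanish exponentially fast at $z=1$. This is essentially the case $m=2$ of the exponential estimate in Section 3, and its optimality follows from work of Borwein, Erdélyi and Kós [3]. We extend both statements to $m$ symbols with the correct dependence on $m$. We also keep the bounded discrepancy familiar from the chairman assignment problem [17]. To pass to nonlinear SDEs we use the forward–backward martingale decomposition of Lyons and Zheng [9], together with a version for random permutations of a variance bound of Feldman and Vondrák [4].

### Paper structure

Section 2 contains the assumptions and the main results. The schedule is constructed in Section 3. In Section 4 we analyse its error, establish the lower bounds and prove the cost results. Proofs of four auxiliary lemmas are given in Appendices A and B.

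## 2. Main results

### 2.1. Preliminaries and assumptions

Fix $d\ge1$ and positive constants $K\le L$, $L_2$ and $B$. Let $m\ge2$ and $[m]=\{1,\dots,m\}$. We call $b_1,\dots,b_m:\mathbb R^d\to\mathbb R^d$ *admissible* if they satisfy the following two assumptions.

**Assumption 2.1** (Lipschitz continuity and dissipativity). For all $i$, $x$ and $y$,
$$|b_i(x)-b_i(y)|\le L|x-y|,\qquad \langle x-y,b_i(x)-b_i(y)\rangle\le-K|x-y|^2 .$$

**Assumption 2.2.** The average $a$ is of class $C^2$, its Jacobian is $L_2$-Lipschitz, and $|b_i(0)|\le B$ for all $i$.

These correspond to the assumptions of [10], where $\max_i|b_i(0)|$ enters the constants. The individual $b_i$ need not be differentiable. We write $\pi$ for the invariant measure of (1.1), $x_*$ for the unique zero of $a$, and $A=\nabla a(x_*)$.

The letters $c,C$ denote positive constants depending only on $d,K,L,L_2,B$, and the same applies to the constants implicit in $\asymp$. In particular, $|x_*|\le C$ and $|b_i(x_*)|\le C$. We write $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ and
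$$\ell=\log_+\frac1{m\varepsilon^2}=\max\Big(0,\log\frac1{m\varepsilon^2}\Big).$$

### 2.2. Numerical schemes

A *schedule* with batch size $s\in[m]$ is a random sequence $\mathcal B_0,\dots,\mathcal B_{N-1}$ of $s$-element subsets of $[m]$. It is independent of $W$, and its law does not depend on the functions $b_i$. Otherwise it is arbitrary. With $t_k=kh$, the SGLD chain is
$$Y_{k+1}=Y_k+\frac hs\sum_{i\in\mathcal B_k}b_i(Y_k)+\beta(W_{t_{k+1}}-W_{t_k}),\qquad Y_0=0.\tag{2.1}$$
The case $s=m$ is EM, and independent uniform batches give the chain studied in [10]. In *random reshuffling*, $s$ divides $m$, and each epoch of $m/s$ steps runs through a fresh uniformly random ordered partition of $[m]$.

As in [10], we always take $h\le K/(4L^2)$. Put $\rho=1-Kh/2$. If $\phi$ satisfies the two inequalities of Assumption 2.1, then expanding the square gives
$$|x+h\phi(x)-y-h\phi(y)|\le\rho|x-y|.\tag{2.2}$$

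A *method* consists of $s$, $h$, $N$, a schedule and a number of paths $N_p$. Its cost is $N_pNs$. We call it *$\varepsilon$-accurate* if, for independent copies $Y_N^1,\dots,Y_N^{N_p}$ of $Y_N$,
$$\mathbb E\Big|\frac1{N_p}\sum_{j=1}^{N_p}f(Y^j_N)-\pi(f)\Big|^2\le\varepsilon^2$$
for all admissible $(b_i)$ and all $1$-Lipschitz $f$. Let $\mathrm{Cost}^*(m,\varepsilon)$ be the least cost of an $\varepsilon$-accurate method.

***The fair schedule.*** In Section 3 we construct a deterministic sequence $p_0,p_1,\dots$ in $[m]$ that depends only on $m$. The fair schedule has $s=1$. It draws one uniform permutation $\sigma$ of $[m]$ and reads the sequence backwards:
$$\mathcal B_k=\{\sigma(p_{N-1-k})\},\qquad 0\le k<N.$$

### 2.3. Results on computational cost

**Theorem 2.3** (Strong error of the fair schedule). *Let Assumptions 2.1 and 2.2 hold, and let $mh\le1$. Let $X$ be the stationary solution of (1.1), independent of $\sigma$ and driven by the same Brownian motion as (2.1). For the fair schedule and every $N\ge1$,*
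$$\|Y_N-X_{t_N}\|_2\le C\Big(h+h\sqrt m\,e^{-c/(mh)}+e^{-Kt_N/2}\Big).$$

For $h\le c/(m\log m)$ the middle term is at most $h$. One data point per step then gives the $O(h)$ bound that is proved for EM in [10, Theorem 4.5].

**Theorem 2.4** (Optimal cost). *Let $L\ge2K$. There is $\varepsilon_0>0$, depending only on $d,K,L,L_2,B$, such that for all $m\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathrm{Cost}^*(m,\varepsilon)\asymp\varepsilon^{-2}\log(\varepsilon^{-1})\Big(1+\ell+\frac1{m\varepsilon}\Big).\tag{2.3}$$
*Equivalently,*
$$\mathrm{Cost}^*(m,\varepsilon)\asymp\begin{cases}\varepsilon^{-3}m^{-1}\log(\varepsilon^{-1}),& m<\varepsilon^{-1}/\log(\varepsilon^{-1}),\\[1ex] \varepsilon^{-2}\log(\varepsilon^{-1})\log\dfrac{e}{m\varepsilon^2},& \varepsilon^{-1}/\log(\varepsilon^{-1})\le m<\varepsilon^{-2},\\[1ex] \varepsilon^{-2}\log(\varepsilon^{-1}),& m\ge\varepsilon^{-2}.\end{cases}$$
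*The upper bound is attained with $s=1$, by the fair schedule if $m\varepsilon^2\le C$ and by independent batches otherwise. The lower bound remains valid if the $b_i$ are required to be smooth gradient fields.*

The standard schedules do not attain this cost in general.

**Proposition 2.5** (Cost of the standard schedules). *In the setting of Theorem 2.4, suppose that $\delta:=\varepsilon\sqrt m\le1$. Whatever the batch size, an $\varepsilon$-accurate method costs at least*

* *$c\,\varepsilon^{-2}\log(\varepsilon^{-1})\,\delta^{-1}$ if it uses EM or independent uniform batches;*
* *$c\,\varepsilon^{-2}\log(\varepsilon^{-1})\,\delta^{-1/3}$ if it uses random reshuffling.*

The proposition is included for comparison. It rests on Gaussian variance computations of the kind found in [11, 16]. All three results are proved in Section 4.

**Remark 2.6** (Size of the gain). At the transition point $m\asymp\varepsilon^{-1}$ of [10], the costs compare as follows.

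| Schedule | Cost |
|---|---|
| EM, or independent batches | at least $c\,\varepsilon^{-5/2}\log(\varepsilon^{-1})$ |
| Random reshuffling | at least $c\,\varepsilon^{-13/6}\log(\varepsilon^{-1})$ |
| Fair schedule (optimal) | of order $\varepsilon^{-2}\log^2(\varepsilon^{-1})$ |

Throughout the range $m\le\varepsilon^{-1}$, where the estimates of [10] can favour EM, the fair schedule is cheaper than EM by a factor of at least $c\sqrt m/\log m$.

**Remark 2.7** (Scope). The lower bound concerns the recursion (2.1) and the estimator above. It does not cover control variates [1], multilevel estimators [5], or batches that depend on the data or on the Brownian path. As in [10], only evaluations of the $b_i$ are counted. The sequence $(p_n)$ can be tabulated once for all datasets of size $m$. A direct implementation produces its first $N$ terms in $O(mN^2)$ arithmetic operations, and we have not tried to optimise this.

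## 3. Construction of the fair schedule

For a power series $F$, let $\|F\|_{\mathcal A}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For $0<\gamma\le1$ and $|z|<1$, define
$$H(z)=\frac{1-z}{1-(1-\gamma)z}\exp\Big(-\frac{\gamma z}{1-z}\Big),\qquad w(z)=(1-z)(1-H(z))=\sum_{j\ge1}w_jz^j .$$
The rational factor equals $1-\gamma z/(1-(1-\gamma)z)$, so its norm is $2$.

**Lemma 3.1.** *There is an absolute constant $C_1\ge1$ such that $\|H\|_{\mathcal A}\le C_1$ and $\|w\|_{\mathcal A}\le C_1\gamma$.*

The proof is in Appendix A. From now on, $\gamma=1/(9C_1m)$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$ and let $\mathbf 1=\sum_i\mathbf e_i$. Starting from $u_{-1}=0$, define for $n\ge0$
$$r_n=\frac{\mathbf 1}m+\sum_{j=1}^nw_ju_{n-j},\qquad v_n=u_{n-1}+r_n,\qquad u_n=v_n-\mathbf e_{p_n},\tag{3.1}$$
where $p_n$ is the smallest index maximising $v_n(i)$. Thus every index earns credit, and the index with the most credit is visited and pays one unit.

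**Lemma 3.2.** *For all $n$ and $i$, we have $-1+1/m\le u_n(i)\le9$.*

*Proof.* By induction, the coordinates of $u_n$ sum to $0$ and those of $v_n$ sum to $1$. Suppose that the claim holds before time $n$. Since $9\|w\|_{\mathcal A}\le1/m$,
$$0\le r_l(i)\le 2/m\qquad\text{for all } l\le n.$$
Hence a coordinate can decrease only when it is selected. Since $v_n(p_n)\ge1/m$, the lower bound holds at time $n$.

For $l\le n$, the numbers $v_l(i)+1-1/m$ are non-negative and sum to $m$. So at most $m/4$ coordinates of $v_l$ exceed $4$, and
$$\Phi_l:=\sum_i(v_l(i)-4)_+\le m .$$
Suppose that $l<n$ and $\max_iv_l(i)\ge5$. Subtracting $\mathbf e_{p_l}$ lowers this sum by $1$, and adding $r_{l+1}$ raises it by at most $(m/4)(2/m)$. Therefore $\Phi_{l+1}\le\Phi_l-1/2$.

If $\max_iv_n(i)<5$, the upper bound is clear. Otherwise, let $l_0$ be minimal such that $\max_iv_l(i)\ge5$ for all $l_0\le l\le n$. Then $1\le\Phi_n\le m-(n-l_0)/2$, so $n-l_0+1\le2m$. All coordinates of $u_{l_0-1}$ are below $5$, and hence $u_n(i)\le5+2m\cdot(2/m)=9$. ∎

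Call a sequence $(\iota_k)$ in $[m]$ *$\Lambda$-balanced* if, for each $i$, the numbers
$$\chi_k(i)=1_{\{\iota_k=i\}}-1/m$$
have a sum of absolute value at most $\Lambda$ over every interval of indices. Put $Q=I+hA$. Then $\|Q\|\le\rho$ by (2.2), and $\|I-Q\|\le Lh$. If a finite or infinite real sequence $(\alpha_n)_{n\ge0}$ has partial sums $D_n$ bounded by $\Lambda$, Abel summation gives
$$\Big\|\sum_n\alpha_nQ^n\Big\|=\Big\|(I-Q)\sum_{n\ge0}D_nQ^n\Big\|\le\frac{2L\Lambda}K,\qquad\Big|\sum_n\alpha_n\rho^n\Big|\le\Lambda.\tag{3.2}$$

**Proposition 3.3.** *The sequence $(p_n)$ is $18C_1$-balanced. Moreover, for all $i$ and $N$,*
$$\Big\|\sum_{n<N}\Big(1_{\{p_n=i\}}-\frac1m\Big)Q^n\Big\|\le C\big(e^{-c/(mh)}+\rho^N\big).$$

*Proof.* Let $U_i(z)=\sum_nu_n(i)z^n$. The recursion (3.1) says that
$$\sum_{n\ge0}\Big(1_{\{p_n=i\}}-\frac1m\Big)z^n=-(1-z-w(z))U_i(z)=-(1-z)H(z)U_i(z).\tag{3.3}$$
The partial sums of the coefficients on the left are the coefficients of $-HU_i$. By Lemmas 3.1 and 3.2 these are bounded by $9C_1$, which proves the first claim.

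Now substitute $Q$ into (3.3). We have $\|I-Q\|\,\|U_i(Q)\|\le18L/K$ and
$$-\gamma Q(I-Q)^{-1}=\gamma I+(\gamma/h)A^{-1}.$$
For $y=Ax$, we have $\langle A^{-1}y,y\rangle\le-K|x|^2\le-K|y|^2/L^2$. Consequently,
$$\|H(Q)\|\le2e^\gamma\exp\Big(-\frac{\gamma K}{L^2h}\Big)\le Ce^{-c/(mh)}.$$
Finally, the terms with $n\ge N$ contribute at most $C\rho^N$, by (3.2). ∎

## 4. Theoretical analysis and proofs

### 4.1. Properties of the exact solution

Let $X$ be stationary and write $x_k=X_{t_k}$. Itô's formula and dissipativity give
$$\|X_t-x_*\|_2^2\le\frac{d\beta^2}{2K},\qquad\|a(X_t)\|_2\le C\beta.\tag{4.1}$$
Define the residual $R_k=h^{-1}\int_{t_k}^{t_{k+1}}(a(X_t)-a(x_k))\,dt$, so that
$$x_{k+1}=x_k+ha(x_k)+hR_k+\beta(W_{t_{k+1}}-W_{t_k}).$$
For a finite random sequence $F=(F_k)$, set
$$(GF)_k=h\sum_{l<k}\rho^{k-1-l}F_l\quad(k\le N),\qquad\|F\|_*=\max_{k}\|F_k\|_2 .$$
Note that $\|GF\|_*\le(2/K)\|F\|_*$.

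**Lemma 4.1.** *We have $\|GR\|_*\le C\beta h$. Moreover, for every Lipschitz $g:\mathbb R^d\to\mathbb R^d$ and all real $\alpha_1,\dots,\alpha_k$,*
$$\Big\|\sum_{l=1}^k\alpha_l\big(g(x_l)-g(x_{l-1})\big)\Big\|_2\le C\beta\operatorname{Lip}(g)\Big[\Big(h\sum_l\alpha_l^2\Big)^{1/2}+h\sum_l|\alpha_l|\Big].$$

The proof is in Appendix B.

### 4.2. Analysis of SGLD along a balanced sequence

Throughout this subsection, $mh\le1$ and $(\iota_k)_{k<N}$ is a deterministic $\Lambda$-balanced sequence. The batches are $\mathcal B_k=\{j_k\}$ with $j_k=\sigma(\iota_k)$, where $\sigma$ is a uniform permutation independent of $(X,W)$. Constants may also depend on $\Lambda$.

The first lemma gives square-root cancellation even when each summand depends on the whole permutation. It is proved in Appendix B.

**Lemma 4.2.** *Let $T^\sigma(i,j)$, for $i,j\in[m]$, be vector-valued functions of $(\sigma,X,W)$ with $\sum_jT^\sigma(i,j)=0$. Suppose that, for every $i$ and every transposition $\tau$,*
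$$\|T^\sigma(i,\sigma(i))\|_2\le\alpha,\qquad\Big\|\max_j|T^{\sigma\tau}(i,j)-T^\sigma(i,j)|\Big\|_2\le\alpha'.$$
*Then $\big\|\sum_iT^\sigma(i,\sigma(i))\big\|_2\le6\sqrt m\,\alpha+2m\alpha'$.*

Write $1_i$ for the sequence $(1_{\{\iota_k=i\}})_k$. Products and functions of sequences are taken term by term.

**Lemma 4.3.**

*(a) Let $e_0=0$ and $e_{k+1}=e_k+h\phi_k(e_k)+hF_k$, where the random maps $\phi_k$ satisfy Assumption 2.1 and vanish at $0$. Then $\|e\|_*\le C\|GF\|_*$.*

*(b) For every $F$, we have $\|G(1_iF)\|_*\le(C/m)\|F\|_*$.*

*(c) For every Lipschitz $g$, we have $\|G(\chi(i)g(x))\|_*\le Ch\big(|g(x_*)|+\beta\operatorname{Lip}(g)\big)$.*

*Proof.* (a) The sequence $v=GF$ satisfies $v_{k+1}=\rho v_k+hF_k$. By (2.2),
$$|e_{k+1}-v_{k+1}|\le\rho|e_k-v_k|+(L+K/2)h|v_k| .$$
Iterating gives $\|e-v\|_*\le C\|v\|_*$.

(b) By (3.2), $h\sum_{l<k}\rho^{k-1-l}1_{\{\iota_l=i\}}\le2/(Km)+\Lambda h\le C/m$.

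(c) Put $D_l=\sum_{n<l}\chi_n(i)$ and $\alpha_l=\rho^{k-1-l}D_l$. Summation by parts gives
$$\frac1hG(\chi(i)g(x))_k=D_kg(x_{k-1})-\frac{Kh}2\sum_{l=1}^{k-1}\alpha_lg(x_{l-1})-\sum_{l=1}^{k-1}\alpha_l\big(g(x_l)-g(x_{l-1})\big).$$
Here $|D_k|\le\Lambda$, $h\sum|\alpha_l|\le C$ and $h\sum\alpha_l^2\le C$. Apply (4.1) to the first two terms and Lemma 4.1 to the third. ∎

The next theorem shows that, up to $O(h)$, the error of SGLD solves a linear recursion that does not involve the Brownian motion.

**Theorem 4.4.** *Define $S_0=0$ and $S_{k+1}=QS_k+hb_{j_k}(x_*)$. Then, for all $k\le N$,*
$$\|Y_k-X_{t_k}-S_k\|_2\le C(h+\rho^k).$$

*Proof.* By (2.2), starting the chain at $X_0$ instead of $0$ changes $Y_k$ by at most $\rho^k|X_0|$. We may therefore assume that $Y_0=X_0$ and prove the bound $Ch$. Let $\zeta_j=b_j-a$. These functions are $2L$-Lipschitz, they sum to zero, and $\zeta_j(x_*)=b_j(x_*)$. In particular,
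$$\zeta_{j_k}=\sum_i\chi_k(i)\,\zeta_{\sigma(i)}.\tag{4.2}$$

**Step 1: a crude bound.** The error $e_k=Y_k-x_k$ satisfies
$$e_{k+1}=e_k+h\big(b_{j_k}(x_k+e_k)-b_{j_k}(x_k)\big)+h\big(\zeta_{j_k}(x_k)-R_k\big).$$
Apply Lemma 4.2 to $T(i,j)=G(\chi(i)\zeta_j(x))_k$. By Lemma 4.3(c) we can take $\alpha=Ch$ and $\alpha'=0$. Together with (4.2) and Lemmas 4.1 and 4.3(a), this gives
$$\|e\|_*\le Ch\sqrt m.\tag{4.3}$$
If $\zeta_j$ is replaced by $\zeta_j-\zeta_j(x_*)$, the same argument allows $\alpha=Ch\beta$. Hence
$$\|GF^{(1)}\|_*\le Ch,\qquad\text{where } F^{(1)}_k=\zeta_{j_k}(x_k)-\zeta_{j_k}(x_*).\tag{4.4}$$

**Step 2: exchanging two data points.** Let $\tau=(i\ i')$. Let $Y'$ and $j'_k$ be the chain and the indices obtained from $\sigma\tau$, and put $\Delta=Y'-Y$. With $g=b_{\sigma(i')}-b_{\sigma(i)}$,
$$\Delta_{k+1}=\Delta_k+h\big(b_{j'_k}(Y_k+\Delta_k)-b_{j'_k}(Y_k)\big)+h\big(\chi_k(i)-\chi_k(i')\big)g(Y_k).$$
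Split $g(Y_k)$ into $g(x_k)$ and a remainder of size at most $2L|e_k|$. To the first part we apply Lemma 4.3(c), conditionally on $\sigma$. The remainder contributes only when $\iota_k\in\{i,i'\}$, so Lemma 4.3(b) applies to it. By Lemma 4.3(a) and (4.3),
$$\|\Delta\|_*\le Ch+(C/m)\|e\|_*\le Ch.\tag{4.5}$$

**Step 3: the dependence of the chain on the permutation.** Write $Y^\sigma$ for the chain, and let
$$F^{(2)}_k=\zeta_{j_k}(Y_k)-\zeta_{j_k}(x_k),\qquad T^\sigma(i,j)=G\big(1_i\,[\zeta_j(Y^\sigma)-\zeta_j(x)]\big)_k .$$
Then $(GF^{(2)})_k=\sum_iT^\sigma(i,\sigma(i))$ and $\sum_jT^\sigma(i,j)=0$. Uniformly in $j$,
$$|T^\sigma(i,j)|\le2L\,G(1_i|e|)_k,\qquad|T^{\sigma\tau}(i,j)-T^\sigma(i,j)|\le2L\,G(1_i|Y^{\sigma\tau}-Y^\sigma|)_k .$$
By Lemma 4.3(b), (4.3) and (4.5), Lemma 4.2 applies with $\alpha=Ch/\sqrt m$ and $\alpha'=Ch/m$. Therefore
$$\|GF^{(2)}\|_*\le Ch.\tag{4.6}$$

**Step 4: the nonlinearity of $a$.** By (4.2) and (3.2),
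$$S_k=\sum_iM_{k,i}\,b_{\sigma(i)}(x_*),\qquad M_{k,i}=h\sum_{l<k}\chi_l(i)Q^{k-1-l},\qquad\|M_{k,i}\|\le Ch.\tag{4.7}$$
Lemma 4.2 gives $\|S_k\|_2\le Ch\sqrt m$. A transposition changes $S_k$ by at most $Ch$. We can thus apply Lemma 4.2 again, to $T^\sigma(i,j)=\langle M_{k,i}b_j(x_*),S_k^\sigma\rangle$, with $\alpha=Ch^2\sqrt m$ and $\alpha'=Ch^2$. This yields $\||S_k|^2\|_2\le Cmh^2$.

The sequence $F^{(3)}_k=a(x_k+S_k)-a(x_k)-AS_k$ satisfies
$$|F^{(3)}_k|\le L_2\big(|x_k-x_*|+|S_k|\big)|S_k|.$$
Since $S_k$ and $x_k$ are independent,
$$\|F^{(3)}\|_*\le C(\beta h\sqrt m+mh^2)\le Ch.\tag{4.8}$$

Finally, $E_k=Y_k-x_k-S_k$ satisfies
$$E_{k+1}=E_k+h\big(a(x_k+S_k+E_k)-a(x_k+S_k)\big)+h\big(F^{(1)}_k+F^{(2)}_k+F^{(3)}_k-R_k\big).$$
Lemmas 4.1 and 4.3(a), with (4.4), (4.6) and (4.8), give $\|E\|_*\le Ch$. ∎

*Proof of Theorem 2.3.* The sequence $\iota_k=p_{N-1-k}$ is $18C_1$-balanced, so Theorem 4.4 applies. By Proposition 3.3, $\|M_{N,i}\|\le Ch(e^{-c/(mh)}+\rho^N)$. Hence (4.7) and Lemma 4.2 give
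$$\|S_N\|_2\le Ch\sqrt m\,\big(e^{-c/(mh)}+\rho^N\big).$$
It remains to note that $h\sqrt m\le1$ and $\rho^N\le e^{-Kt_N/2}$. ∎

### 4.3. Lower bounds for arbitrary schedules

Fix an $\varepsilon$-accurate method, with $L\ge2K$ and $\varepsilon\le\varepsilon_0$ for a sufficiently small $\varepsilon_0$. Note that $Kh\le1/16$. Our examples are smooth and one-dimensional. For $d>1$ we append coordinates with drift $-Kx$, which preserves the gradient structure.

Define the vectors and the vector-valued polynomial
$$\chi_k=\frac1s\mathbf 1_{\mathcal B_k}-\frac1m\mathbf 1\in\mathbb R^m,\qquad P(z)=\sum_{n<N}\chi_{N-1-n}\,z^n.$$
We have $|\chi_k|^2=1/s-1/m$ and $|\chi_k|_1\le2$, where $|\cdot|_1$ is the $\ell^1$ norm. Set
$$\Gamma_\kappa=h|P(1-\kappa h)|,\qquad\Xi(t)=\min(t^2/\beta,|t|).$$
Let $\xi_1,\dots,\xi_m$ be independent uniform signs, independent of everything else, with average $\bar\xi$. Put $\mu=B/4$. The bias of the method is at most $\varepsilon$ for every admissible example, so the same bound holds after averaging over $\xi$.

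**Lemma 4.5.** *We have*
$$(1-Kh)^N\le\min(C\varepsilon,\tfrac14),\qquad Nh\ge\max\Big(c\log\frac1\varepsilon,\frac{32}K\Big),\qquad N_p\ge c\max\Big(1,\frac1{m\varepsilon^2}\Big).\tag{4.9}$$
*Moreover, for every $\kappa\in[K,2K]$,*
$$\beta h+\mathbb E\,\Xi(\Gamma_\kappa)\le C\varepsilon.\tag{4.10}$$

*Proof.* Take $b_i(x)=B-Kx$ and $f(x)=x$. The bias has absolute value $(B/K)(1-Kh)^N$, which gives the first two bounds for small $\varepsilon_0$. The variance of $Y_N$ is then at least $c\beta^2$, which gives the third.

Next take $b_i(x)=-\kappa x+\mu(\xi_i-\bar\xi)$ and put $q=1-\kappa h$. Then $\pi=\mathcal N(0,\beta^2/(2\kappa))$ and
$$Y_N=V+\mu h\langle P(q),\xi\rangle,\qquad V\sim\mathcal N\Big(0,\ \frac{\beta^2}{2\kappa}\cdot\frac{1-q^{2N}}{1-\kappa h/2}\Big),$$
where $V$ is independent of $\xi$ and of the schedule. For $f(x)=|x|$, (4.9) gives
$$\mathbb E|V|-\pi(f)\ge c\beta h-C\varepsilon^2.$$
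The even function $t\mapsto\mathbb E|V+t|$ has second derivative equal to twice the density of $V$. Hence $\mathbb E|V+t|-\mathbb E|V|\ge c\,\Xi(t)$. By the Paley–Zygmund inequality, conditionally on the schedule, $|\langle P(q),\xi\rangle|\ge|P(q)|/2$ with probability at least $c$. Combining these bounds with $\mathbb E|Y_N|-\pi(f)\le\varepsilon$ proves (4.10). ∎

We will show that no schedule makes $\Gamma_\kappa$ too small for most values of $\kappa$. The tool is the following estimate in the spirit of [3], proved in Appendix B.

**Lemma 4.6.** *Let $\varphi$ be a polynomial with $|\varphi|\le1$ on the unit disc and $\varphi(0)\ne0$. For $0<t\le1/2$,*
$$\int_{1-2t}^{1-t}\log\frac1{|\varphi(x)|}\,dx\le16\log\frac1{|\varphi(0)|}.$$

**Lemma 4.7.** *Let $s\le m/32$. If $Kmh>8s$, then $s/h\ge c\varepsilon^{-2}$. If $Kmh\le8s$, then $s/h\ge cm(1+\ell)$.*

*Proof.* **Case 1: $Kmh>8s$.** Let $q=1-Kh$. The indicator vectors have non-negative inner products, so
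$$|P(q)|^2=\Big|\sum_{n<N}\frac{q^n}s\mathbf 1_{\mathcal B_{N-1-n}}\Big|^2-\frac1m\Big(\sum_{n<N}q^n\Big)^2\ge\frac{1-q^{2N}}{s(1-q^2)}-\frac1{m(1-q)^2}.$$
Therefore
$$\Gamma_K^2\ge\frac h{4Ks}-\frac1{K^2m}\ge\frac h{8Ks}\ge\frac{\beta^2}{K^2}.$$
Now (4.10) gives $\sqrt{h/s}\le C\varepsilon$.

**Case 2: $Kmh\le8s$.** Put $r=16s/m\le1/2$ and $t=Kh/r\le1/2$, and fix a realisation of the schedule. We first show that
$$r\,|P(1-r)|_1\ge1/2.\tag{4.11}$$
Let $J$ be the union of the last $n_0=\min(N,\lfloor m/(2s)\rfloor)$ batches, so that $|J|\le m/2$. We have $(1-r)^{\lfloor m/(2s)\rfloor}\le e^{-4}$ and $(1-r)^N\le(1-Kh)^N\le1/4$. Hence the coordinates of $rP(1-r)$ in $J$ sum to at least
$$1-(1-r)^{n_0}-1/2\ge1/4.$$
All coordinates together sum to zero, and (4.11) follows.

Let $\theta\in\{\pm1\}^m$ be the vector of signs of $P(1-r)$, and define
$$\varphi(\omega)=\frac{(1-z)^2}{8r}\langle\theta,P(z)\rangle,\qquad z=1-r+r\omega .$$
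If $|\omega|=1$ and $\omega\ne1$, then
$$1-|z|^2=\Big(\frac1r-1\Big)|1-z|^2\ge\frac{|1-z|^2}{2r},\qquad|P(z)|_1\le\frac4{1-|z|^2}.$$
So $|\varphi|\le1$ on the unit disc, by the maximum principle. By (4.11), $\varphi(0)\ge1/16$.

As $\kappa$ runs through $[K,2K]$, the point $\omega=1-\kappa h/r$ runs through $[1-2t,1-t]$. Since $|P|_1\le\sqrt m\,|P|$ and $\kappa h\le r$, we have $|\varphi(\omega)|\le K\Gamma_\kappa/\beta$. Thus $\Xi(\Gamma_\kappa)\ge c\beta|\varphi(\omega)|^2$. Jensen's inequality and Lemma 4.6 give
$$\frac1K\int_K^{2K}\Xi(\Gamma_\kappa)\,d\kappa\ge c\beta\exp\Big(-\frac{32\log16}t\Big).$$
This holds for every realisation, so (4.10) yields $e^{-C/t}\le C\varepsilon\sqrt m$. Together with $1/t\ge2$, this implies $1/t\ge c(1+\ell)$. Finally, $s/h=Km/(16t)$. ∎

The last obstruction is a nonlinear bias of definite sign, which no schedule can cancel.

**Lemma 4.8.** *If $s\le m/2$ and $\varepsilon\le\beta$, then $s/h\ge c\varepsilon^{-1}$.*

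*Proof.* Let $\kappa=3K/2$ and $q=1-\kappa h$. For a small constant $\lambda\in(0,1/2)$, define
$$\psi(x)=x+\lambda\big(\sqrt{1+x^2}-1\big),\qquad b_i(x)=\frac{-\kappa\psi(x)+\mu(\xi_i-\bar\xi)-\tfrac12\beta^2\psi''(x)}{\psi'(x)} .$$
The derivatives of $\psi$ of orders two to four are $O(\lambda(1+|x|)^{-3})$. Hence $b_i'=-\kappa+O(\lambda)$, $b_i''=O(\lambda)$ and $|b_i(0)|\le(B+\lambda)/2$. Fix $\lambda$, independently of $m$, so that the example is admissible. By construction $a\psi'+\frac12\beta^2\psi''=-\kappa\psi$, and so $\pi(\psi)=0$. Since $|x_*|\le|a(0)|/K\le C\beta^2$, accuracy and (4.1) give
$$\mathbb E\psi(Y_N)\le2\varepsilon,\qquad\mathbb E|Y_N|\le C\beta.\tag{4.12}$$

Let $g_k=s^{-1}\sum_{i\in\mathcal B_k}b_i(Y_k)$ and $\eta_k=\langle\chi_k,\xi\rangle$. Then
$$g_k\psi'(Y_k)+\tfrac12\beta^2\psi''(Y_k)=-\kappa\psi(Y_k)+\mu\eta_k.\tag{4.13}$$
Let $\mathbb E_k$ denote expectation over the Gaussian increment of step $k$. We expand $\psi$ first in this increment and then in $hg_k$. By (4.13),
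$$\mathbb E_k\psi(Y_{k+1})\ge q\psi(Y_k)+\mu h\eta_k+\tfrac12h^2g_k^2\,\psi''(y_k)-Ch^2\beta^2(1+|g_k|)$$
for some $y_k$ between $Y_k$ and $Y_k+hg_k$.

Let $\bar Y$ be the chain with the same batches and no Brownian noise, and put $D_k=|Y_k-\bar Y_k|$. By (2.2), $|\bar Y_k|\le C$ and $\mathbb ED_{k+1}^2\le\rho^2\mathbb ED_k^2+\beta^2h$. Hence $\mathbb ED_k^2\le C\beta^2$ and $|g_k|\le C(1+D_k)$. If $D_k\le1$, then $\psi''(y_k)\ge c$. If $D_k>1$, then $g_k^2\le CD_k^2$. As $\psi''>0$, in both cases $g_k^2\psi''(y_k)\ge cg_k^2-CD_k^2$. Since $\mathbb E\eta_k=0$,
$$\mathbb E\psi(Y_{k+1})\ge q\,\mathbb E\psi(Y_k)+h^2\big(c\,\mathbb Eg_k^2-C\beta^2\big).$$
Let $n=\lceil1/(Kh)\rceil\le N$ and $\mathcal E^2=h\sum_{k=N-n}^{N-1}\mathbb Eg_k^2$. We iterate the last inequality, using $\psi(Y_0)=0$, $q^n\ge c$ and (4.12), and obtain
$$\mathcal E^2\le C(\varepsilon/h+\beta^2).\tag{4.14}$$

On the other hand, some $k\in[N-n,N-1]$ satisfies $\mathbb Eg_k^2\le K\mathcal E^2$. For this $k$, the identity
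$$Y_k=Y_N-h\sum_{l=k}^{N-1}g_l-\beta(W_{t_N}-W_{t_k})$$
and (4.12) give $\mathbb E|Y_k|\le C(\mathcal E+\beta)$. Then (4.13) gives $\mathbb E|\eta_k|\le C(\mathcal E+\beta)$, while Khintchine's inequality gives $\mathbb E|\eta_k|\ge cs^{-1/2}$. With (4.14), this shows that $1/s\le C(\varepsilon/h+\beta^2)$. Finally, $\beta^2\le\beta\le C\varepsilon/h$ by (4.10). ∎

### 4.4. Proofs for the cost results

*Proof of Theorem 2.4.* **Upper bound.** Suppose first that $m\varepsilon^2>C_0$, where $C_0$ is a large constant. Take independent uniform batches with $s=1$, and $N_p=1$. Expanding the square gives
$$\mathbb E|Y_{k+1}-x_*|^2\le(1-Kh)\,\mathbb E|Y_k-x_*|^2+Ch^2+d\beta^2h .$$
By (4.1), the mean square error is at most $C(h+\beta^2+e^{-Kt_N})$. It therefore suffices to take $h=c\varepsilon^2$ and $t_N\asymp\log(\varepsilon^{-1})$, at cost $C\varepsilon^{-2}\log(\varepsilon^{-1})$.

If $m\varepsilon^2\le C_0$, use the fair schedule with
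$$h^{-1}=C_2\big(\varepsilon^{-1}+m(1+\ell)\big),\qquad N=\big\lceil C_2h^{-1}\log(\varepsilon^{-1})\big\rceil,\qquad N_p=\Big\lceil\frac{C_2}{m\varepsilon^2}\Big\rceil .$$
Couple the paths with independent stationary solutions. By (4.1), the root mean square error is at most
$$\|Y_N-X_{t_N}\|_2+C\beta N_p^{-1/2}.$$
For large $C_2$ we have $h\le\varepsilon/C_2$ and
$$h\sqrt m\,e^{-c/(mh)}\le\beta e^{-\ell/2}/C_2\le\varepsilon/C_2 .$$
Theorem 2.3 shows that the method is $\varepsilon$-accurate once $C_2$ is large enough. Since $N_p\le C/(m\varepsilon^2)$, its cost $N_pN$ satisfies the upper bound in (2.3).

**Lower bound.** The cost is $N_p\cdot Nh\cdot s/h$. By (4.9), it is enough to prove that $s/h\ge c\Theta$, where
$$\Theta=\begin{cases}\varepsilon^{-2},&\varepsilon\ge\beta,\\ m(1+\ell)+\varepsilon^{-1},&\varepsilon<\beta.\end{cases}$$
The inequality $1+2\log y\le2y$, applied with $y=\beta/\varepsilon$, shows that $\Theta\le3\min(\sqrt m/\varepsilon,\ \varepsilon^{-2})$. There are three cases.

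* If $s>m/32$, then (4.10) gives $s/h\ge c\sqrt m/\varepsilon\ge c\Theta$.
* If $s\le m/32$ and $Kmh>8s$, then Lemma 4.7 gives $s/h\ge c\varepsilon^{-2}\ge c\Theta$.
* If $s\le m/32$ and $Kmh\le8s$, then Lemma 4.7 gives $s/h\ge cm(1+\ell)$. This suffices when $\varepsilon\ge\beta$. When $\varepsilon<\beta$, we combine it with Lemma 4.8.

This proves (2.3). The three regimes follow by comparing its terms. ∎

*Proof of Proposition 2.5.* By (4.9), it suffices to prove $s/h\ge cm/\delta$ in the first case and $s/h\ge cm\delta^{-1/3}$ in the second. Let $q=1-Kh$. For these schedules, $P(q)$ is a sum of independent centred vectors of deterministic length, one for each step or for each (possibly incomplete) epoch. Therefore $\mathbb E\Gamma_K^4\le3(\mathbb E\Gamma_K^2)^2$. The Paley–Zygmund inequality and (4.10) give $\Xi(\|\Gamma_K\|_2)\le C\varepsilon$. As $\varepsilon\le\beta$, it follows that
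$$\mathbb E\Gamma_K^2\le C\varepsilon\beta=C\delta/m.\tag{4.15}$$

For independent batches, including $s=m$, we have $\mathbb E\Gamma_K^2\ge ch(1/s-1/m)$. Also $h/m\le C\delta/m$ by (4.10). Hence $h/s\le C\delta/m$.

For random reshuffling, put $n=m/s$. If $n<32$ or $Knh>8$, then (4.10) or Lemma 4.7 already gives $s/h\ge cm/\delta$. Otherwise, at least $c/(nh)$ complete epochs lie within the last $32/(Kh)$ steps. Each contributes to $\mathbb E|P(q)|^2$ at least
$$\frac cs\sum_{l<n}(q^l-\bar q)^2\ge\frac{c\,n^3h^2}s,\qquad\text{where }\bar q=\frac1n\sum_{l<n}q^l .$$
Thus $\mathbb E\Gamma_K^2\ge c(nh)^3/m$, and (4.15) gives $s/h=m/(nh)\ge cm\delta^{-1/3}$. ∎

## Appendix A. Proofs in Section 3

*Proof of Lemma 3.1.* All constants in this proof are absolute. Write
$$F(z)=(1-z)e^{-\gamma z/(1-z)}=1-(1+\gamma)z+\sum_{j\ge2}F_jz^j .$$
Differentiation gives $F''(z)=\gamma^2(1-z)^{-3}e^{-\gamma z/(1-z)}$.

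Fix $n\ge2$, and let $\operatorname{av}$ denote the average over the circle $|z|^2=1-1/n$. In terms of the Poisson kernel $\Pi=(1-|z|^2)/|1-z|^2$, we have on this circle
$$|F''|^2=\gamma^4n^3\,\Pi^3e^{\gamma-\gamma\Pi}.$$
The Cauchy–Schwarz inequality and Parseval's identity yield
$$\Big(\sum_{n\le j<2n}|F_j|\Big)^2\le Cn^{-3}\operatorname{av}|F''|^2\le C\gamma^4\operatorname{av}\big(\Pi^3e^{-\gamma\Pi}\big).$$
Since $\Pi\le4n$ and $\operatorname{av}\Pi=1$, the last average is at most $16n^2$. We also have $\Pi^{9/4}e^{-\gamma\Pi}\le C\gamma^{-9/4}$. Moreover, $|1-z|\ge c(1/n+|\arg z|)$ implies
$$\operatorname{av}\Pi^{3/4}=n^{-3/4}\operatorname{av}|1-z|^{-3/2}\le Cn^{-1/4}.$$
Therefore
$$\sum_{n\le j<2n}|F_j|\le C\gamma\min\big(\gamma n,\ (\gamma n)^{-1/8}\big).$$
Summing over $n=2,4,8,\dots$ gives $\sum_{j\ge2}|F_j|\le C\gamma$. Now
$$1-H(z)=\frac{2\gamma z-\sum_{j\ge2}F_jz^j}{1-(1-\gamma)z}.$$
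The numerator has norm at most $C\gamma$. The series $1/(1-(1-\gamma)z)$ and $(1-z)/(1-(1-\gamma)z)$ have norms $1/\gamma$ and $2$. Both claims follow. ∎

## Appendix B. Proofs in Section 4

*Proof of Lemma 4.1.* Let $\mathcal L=\frac12\beta^2\Delta+a\cdot\nabla$. By (4.1) and Assumption 2.2, $\|\mathcal La(X_t)\|_2\le C\beta$. Itô's formula therefore writes $R_k$ as a martingale difference of norm at most $C\beta\sqrt h$, plus a term of norm at most $C\beta h$. By orthogonality of the martingale differences, $\|GR\|_*\le C\beta h$.

For the second claim we use two standard facts.

* The measure $\pi$ has a positive density in $W^{1,2}_{\mathrm{loc}}$, also denoted by $\pi$, and $\frac12\beta^2\|\nabla\log\pi\|_{L^2(\pi)}\le\|a\|_{L^2(\pi)}$ [2, Chapter 1 and Section 3.1].
* For $T>0$, the reversed stationary process $(X_{T-t})_{0\le t<T}$ solves the martingale problem for $\hat{\mathcal L}=\frac12\beta^2\Delta+\hat a\cdot\nabla$, where $\hat a=-a+\beta^2\nabla\log\pi$ [7].

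In particular, $\|a-\hat a\|_{L^2(\pi)}\le C\beta$ by (4.1).

We may treat the coordinates of $g$ separately. By approximation in $L^2(\pi)$, without increasing the Lipschitz constant, we may also assume that $g\in C_c^\infty$. Take $T>t_k$ and subtract the backward martingale decomposition from the forward one. The Laplacians cancel, leaving
$$2\big(g(x_l)-g(x_{l-1})\big)=M_l-\hat M_l+\int_{t_{l-1}}^{t_l}\big((a-\hat a)\cdot\nabla g\big)(X_t)\,dt .$$
Here $(M_l)$ and $(\hat M_l)$ are forward and backward martingale differences, with second moments at most $\beta^2h\operatorname{Lip}(g)^2$. Multiply by $\alpha_l$ and sum. The claim follows from orthogonality within each of the two families, and from the triangle inequality for the integrals. ∎

*Proof of Lemma 4.2.* Put $V_i(\sigma)=T^\sigma(i,\sigma(i))$. On square-integrable functions of $(\sigma,X,W)$, define the self-adjoint contractions
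$$(E_kV)(\sigma)=\frac1m\sum_{l=1}^mV\big(\sigma\,(k\ l)\big),$$
where $(k\ k)$ is the identity. Since $\sum_lT^\sigma(i,\sigma(l))=0$,
$$E_iV_i=\frac1m\sum_l\big[T^{\sigma(i\,l)}(i,\sigma(l))-T^\sigma(i,\sigma(l))\big],$$
and so $\|E_iV_i\|_2\le\alpha'$.

Let $k\ne i$. The transposition $(k\ l)$ fixes $i$ unless $l=i$. Hence
$$\|(I-E_k)V_i\|_2\le\alpha'+2\alpha/m.$$
Furthermore, $(k\ l)$ and $(i\ l')$ commute unless $l=i$, $l'=k$ or $l=l'$. This excludes at most $3m$ pairs $(l,l')$, so $\|E_iE_k-E_kE_i\|\le6/m$. By self-adjointness,
$$\big\langle(I-E_i)V_i,(I-E_k)V_k\big\rangle_{L^2}\le\big\langle(I-E_k)V_i,(I-E_i)V_k\big\rangle_{L^2}+\frac{6\alpha^2}m\le\Big(\alpha'+\frac{2\alpha}m\Big)^2+\frac{6\alpha^2}m .$$
The diagonal terms are at most $4\alpha^2$. Therefore
$$\Big\|\sum_i(I-E_i)V_i\Big\|_2^2\le10m\alpha^2+(m\alpha'+2\alpha)^2 .$$
Taking square roots and adding $\sum_i\|E_iV_i\|_2\le m\alpha'$ completes the proof. ∎

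*Proof of Lemma 4.6.* Dividing $\varphi$ by the Blaschke product of its zeros $\alpha$ in the open disc, we obtain
$$-\log|\varphi(x)|=u(x)+\sum_\alpha g(x,\alpha),\qquad g(x,\alpha)=\log\Big|\frac{1-\bar\alpha x}{x-\alpha}\Big|,$$
where $u$ is harmonic and non-negative. Let $I=[1-2t,1-t]$. Harnack's inequality gives $u\le2u(0)/t$ on $I$, so $\int_Iu\,dx\le2u(0)$.

For a zero $\alpha$, put $y=1-|\alpha|$, so that $y\le g(0,\alpha)$. For $x\in I$,
$$g(x,\alpha)=\frac12\log\Big(1+\frac{(1-x^2)(1-|\alpha|^2)}{|x-\alpha|^2}\Big)\le\frac12\log\Big(1+\frac{8ty}{|x-\alpha|^2}\Big).$$
If $y\le t/2$, then $|x-\alpha|\ge t/2$, and so $g(x,\alpha)\le16y/t$. If $y>t/2$, the integral of the right-hand side over the whole real line is at most $\pi\sqrt{8ty}\le16y$. In both cases $\int_Ig(x,\alpha)\,dx\le16\,g(0,\alpha)$. Summing over the zeros proves the lemma. ∎
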